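\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\len}{\mathrm{len}}
\begin{document}

\title{Rate-Optimal Confidence Intervals for Nonparametric Functional Data Analysis under a Given Strong Mixing Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We determine, up to constant factors, how short a uniformly valid confidence interval for a functional regression value can be when the data are stationary and strongly mixing. The regression function is H\"older of order at most one, the errors have more than two conditional moments, and the pairwise small ball probabilities obey a power bound, all with known constants. The small ball probabilities are known within a factor of two, and the mixing coefficients lie below a known rate that may decay arbitrarily slowly. Dependence adds two terms to the optimal length. One must be paid even if the data happen to be independent, while the other follows the actual mixing rate. A blockwise empirical likelihood interval, with two pseudo-observations and a randomized data-driven bandwidth, attains the bound for all faster mixing rates at once.

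\noindent\textbf{Keywords:} Empirical likelihood; Functional data analysis; Honest confidence interval; Minimax lower bound; Strong mixing.

\section{Introduction}
Functional data are often collected in time order, for example when a long record is cut into yearly curves. Regression on such curves has to cope with an infinite-dimensional covariate and with serial dependence together. The nonparametric treatment in \cite{ferraty06} describes the first difficulty by small ball probabilities and the second by strong mixing coefficients.

Most of the theory assumes that mixing is fast enough for the kernel estimator to behave as it does for independent data. \cite{masry05} proved asymptotic normality in this way. Building on that work, \cite{lian09} proposed empirical likelihood intervals for the regression function at a fixed curve. His assumptions include a H\"older condition, three conditional moments, a bound on the probability that two covariates fall in the same small ball, and two conditions on the mixing rate. The last of these becomes more demanding as the dimension grows, and for Brownian covariates it excludes even geometric rates. We ask how much of the mixing assumption is needed by \emph{any} interval, and what length remains possible when the assumption is weakened.

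Parts of the answer are known. For independent data, \cite{low97} bounded the length of pointwise intervals from below, and \cite{mas12} gave lower bounds for functional regression. \cite{hall90} and \cite{yang01} obtained optimal rates when the dependence lies in long-range correlated errors. \cite{johannes11} gave upper bounds for kernel estimators under slow mixing. \cite{deb24} showed, for global losses, that independent-data rates can survive long-range $\beta$-mixing if the function class is rich enough. We know of no earlier matching upper and lower bounds for pointwise intervals under a general strong mixing rate.

This article supplies such bounds for honest intervals, that is, intervals whose coverage holds uniformly over a model class with known parameters. The bounds hold for every small ball function, every mixing rate, and pair conditions ranging from that of \cite{lian09} to none. Under his pair and moment conditions, with a Lipschitz regression function, they have two contrasting consequences. For Brownian covariates at the zero curve, the independent-data length is attainable exactly when the mixing rate is $O((\log l)^{-3/2})$. For a uniform scalar covariate and the rate $l^{-\theta}$, it is attainable throughout the class exactly when $\theta\ge6$, although his mixing conditions allow every $\theta>2$.

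The lower bounds come from episodes during which the covariates crowd near the point of interest and the responses share a sign. Episodes too rare to be seen still move the regression function, as rare values move a mean in \cite{bahadur56}. Long sojourns have also been used to show that mixing conditions in the central limit theorem are sharp \citep{doukhan94}. For the upper bound we combine blockwise empirical likelihood \citep{kitamura97}, added pseudo-observations \citep{chen08,emerson09}, and an allowance for the largest possible bias \citep{donoho94}. These devices are known. Our contribution is to find the size they must have and to show that the resulting length cannot be improved.

Section 2 describes the model and states the three theorems. Section 3 evaluates the optimal length in examples, and Section 4 discusses the scope of the results. The conditions and all proofs are in the Appendix.

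\section{Optimal inference for nonparametric functional analysis}
\subsection{Nonparametric functional model}
We observe $(X_i,Y_i)$, $1\le i\le n$, from a strictly stationary process with
\[Y_i=r(X_i)+\epsilon_i,\qquad E(\epsilon_i|X_i)=0.\]
The covariate lies in a space with a semi-metric $d$, which is symmetric and satisfies the triangle inequality. The target is $r(x_0)$ for a fixed $x_0$. Let $B(x_0,h)$ be the closed ball of radius $h$. Fix a reference distribution $\Pi$ such that
\[\phi(h)=\Pi(B(x_0,h))>0\quad\mbox{for all }h>0.\]

A \emph{rate} is a nonincreasing sequence $a(l)\in[0,1]$, $l\ge1$, tending to zero. The class $\cP(a)$ consists of the processes satisfying conditions (A1)--(A5) in the Appendix. In brief, their small ball probabilities are within a factor of two of $\phi$, the function $r$ is H\"older of order $s\in(0,1]$, and the errors have $p\in(2,\infty]$ conditional moments. The mixing coefficients are at most $a(l)$, and two covariates both fall in $B(x_0,h)$ with probability at most a constant times
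\[\Psi(h)=\phi(h)^{1+\chi},\qquad 0\le\chi\le1.\]
The pair and moment conditions of \cite{lian09} correspond to $\chi=1$ and $p=3$. For $\chi=0$ the pair condition is no restriction.

Fix $0<\gamma<1/3$. A possibly randomized confidence set $I$ is \emph{honest} if $P(r(x_0)\in I)\ge1-\gamma$ for all $P\in\cP(a)$. Its length under $P$ is measured by the quantile
\[\len(I,P)=\inf\{x:P(\mathrm{diam}\,I>x)\le\gamma\}.\]
Since $a$ is only an upper bound, one would like $I$ to be shorter when the data mix at a faster rate $b\le a$. We therefore study
\[\mathcal L_n(a,b)=\inf_{I\ \mathrm{honest}}\ \sup_{P\in\cP(b)}\len(I,P).\]
The choice $b=a$ gives the minimax length. The choice $b=0$ gives the shortest length that an honest interval can have uniformly over independent data.

To state the answer, put $q=1-2/p$ and
\[\ell_n=\min\{l\ge1:na(l)\le l\},\qquad u_n=\ell_n/n,\qquad b^{-1}(t)=\min\{l\ge1:b(l)\le t\}.\]
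Then $1/n\le u_n\le1$, $u_n\to0$, $a(\ell_n)\le u_n$, and $b^{-1}(t)\le\ell_n$ for $t\ge u_n$. Define
\begin{align*}
H_n(h)&=\left(\frac{\min\{u_n,\sqrt{u_n\Psi(h)}\}}{\phi(h)}\right)^{1-1/p},\\
V_n(h)&=\frac{1}{\sqrt n\,\phi(h)^{1-1/p}}\left(\int_{u_n}^{\max\{u_n,\Psi(h)\}}b^{-1}(t)^{1/q}\,dt\right)^{q/2},
\end{align*}
and
\[F_n(h)=\frac1{\sqrt{n\phi(h)}}+H_n(h)+V_n(h),\qquad R_n(a,b)=\inf_{0<h\le1}\{h^s+F_n(h)\}.\]
The term $H_n$ accounts for hidden episodes, which the sample is likely to miss, and does not involve $b$. The term $V_n$ accounts for visible episodes, which occur in the sample and inflate the variance. Bounding each of the three terms of $F_n$ separately gives
\begin{equation}\label{eq:crude}
F_n(h)\le3\sqrt{u_n/\phi(h)}\quad\mbox{if }\phi(h)\ge u_n,
\end{equation}
so $R_n(a,b)\to0$ uniformly in $b\le a$.

\subsection{Lower bounds for arbitrary intervals}
Let $P_0$ be the i.i.d.\ process in which $X_i\sim\Pi$ and $Y_i$ is an independent fair sign.

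\begin{theorem}\label{th:1}
Let $I$ be honest over the class $\cP(a)$ given by conditions (A1)--(A5) in the Appendix. There is $c_1>0$, depending only on $\gamma$, such that for all $n\ge1$ and $0<h\le1$:

(a) $\len(I,P_0)\ge c_1\min\{h^s,\ (n\phi(h))^{-1/2}+H_n(h)\}$.

(b) For every rate $b\le a$, $\sup_{P\in\cP(b)}\len(I,P)\ge c_1\min\{h^s,F_n(h)\}$. In particular, $\mathcal L_n(a,b)\ge(c_1/2)\min\{1,R_n(a,b)\}$.
\end{theorem}

Part (a) concerns one fixed independent process. No blocking, resampling or estimation of the dependence can remove the term $H_n$ from an honest interval.

\subsection{Augmented blockwise empirical likelihood}
For a bandwidth $h$, let $K_i=1\{d(X_i,x_0)\le h\}$ and $\mu_0=EK_1Y_1/EK_1$. We use every second block of $\ell_n$ observations:
\[\mathcal B_j=\{2(j-1)\ell_n+1,\ldots,(2j-1)\ell_n\},\qquad 1\le j\le m=\lfloor(n/\ell_n+1)/2\rfloor.\]
Let $T_j(\mu)=\sum_{i\in\mathcal B_j}K_i(Y_i-\mu)$ for $j\le m$. Given a constant $A\ge1$, add the pseudo-observations
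\[T_{m+1}(\mu)=-T_{m+2}(\mu)=A\Delta,\qquad \Delta=\sqrt{n\phi(h)}+n\phi(h)H_n(h).\]
They stand in for the blocks that were not seen. The log likelihood ratio is
\[lr_n(\mu)=-2\log\max\left\{\prod_{j=1}^{m+2}(m+2)w_j\,\Big|\,w_j\ge0,\ \sum_jw_j=1,\ \sum_jw_jT_j(\mu)=0\right\}.\]
It satisfies a one-sided form of Wilks's theorem that is uniform over all mixing rates.

\begin{theorem}\label{th:2}
For $c>0$ and $\eta>0$ there is $A_0$, depending only on $c$, $\eta$, $p$ and the constant $C_0$ in the Appendix, with the following property. If $A\ge A_0$, $h\le1$, $n\phi(h)\ge1$, and conditions (A1)--(A5) hold, then
\[P(lr_n(\mu_0)>c)\le P(\chi_1^2>c)+\eta.\]
\end{theorem}

Since $|\mu_0-r(x_0)|\le C_0h^s$, we let $I(h)$ be the set of points within distance $C_0h^s$ of $\{\mu:lr_n(\mu)\le c\}$.

\subsection{Bandwidth selection}
The best bandwidth depends on the unknown rate $b$, so we select it from the data. Consider the finite grid
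\[\mathcal G=\left\{h=2^{-i/s}:\ i=0,1,\ldots,\ \ A\{(n\phi(h))^{-1/2}+H_n(h)\}\le h^s\right\}.\]
For $h\in\mathcal G$, let $\hat\mu$ solve $\sum_{j\le m}T_j(\mu)=0$, with $\hat\mu=0$ if all $K_i$ in the blocks vanish. Put $\hat W(h)=\{\sum_{j\le m}T_j(\hat\mu)^2\}^{1/2}$. Draw $\zeta$ uniformly from $[1,2]$, independently of the data, and set
\[\hat h=\min\{h\in\mathcal G:\hat W(h)\le\zeta\,n\phi(h)h^s\},\]
with $\hat h=1$ if no grid point qualifies. The interval is $\hat I=I(\hat h)$, or the real line if $\mathcal G$ is empty. Randomizing a threshold is a familiar way to stabilize a decision. Here it avoids a multiplicity correction over the grid.

\begin{theorem}\label{th:3}
Let $\cP(a)$ be given by conditions (A1)--(A5), and choose $c$ with $P(\chi_1^2>c)<\gamma$. There are positive constants $A$, $c_2$ and $c_3$, depending only on $\gamma$, $c$, $p$ and $C_0$, such that:

(a) $\hat I$ is honest over $\cP(a)$ for every $n$.

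(b) For every rate $b\le a$ with $R_n(a,b)\le c_2$,
\[\sup_{P\in\cP(b)}\len(\hat I,P)\le c_3R_n(a,b).\]
\end{theorem}

Theorems \ref{th:1} and \ref{th:3} together give
\[\mathcal L_n(a,b)\asymp R_n(a,b)\qquad(n\to\infty),\]
and the single interval $\hat I$ attains this order for all $b\le a$. They also show that $\mathcal L_n(a,b)\asymp h_n^s$ for any sequence $h_n\to0$ with $h_n^s\asymp F_n(h_n)$.

\section{Explicit results}
\subsection{Functional covariates}
Let $\rho_n=\inf_{0<h\le1}\{h^s+(n\phi(h))^{-1/2}\}$ be the usual rate for independent data. Write $p'=p/(p-1)$, with $p'=1$ for $p=\infty$.

\begin{corollary}\label{co:1}
Suppose that $\chi=1$ and $\phi(h)=O(h^{sp'})$. Then, for all rates $b\le a$,
\[\mathcal L_n(a,b)\asymp\rho_n+u_n^{1/(2p')}.\]
\end{corollary}

The right side does not involve $b$. Thus, for these covariates, the optimal order does not improve when the data mix faster than was assumed.

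For instance, take $p=3$, $a(l)=l^{-\theta}$, and $\phi(h)\asymp h^D$ with $D\ge3s/2$. Then $u_n\asymp n^{-\theta/(1+\theta)}$ and
\[\mathcal L_n(a,b)\asymp n^{-s/(2s+D)}+n^{-\theta/(3+3\theta)}.\]
The independent-data length is attainable exactly when $\theta\ge3s/(D-s)$. This threshold falls with the dimension. By comparison, condition (c7) of \cite{lian09} asks for a sequence $v_n=o(\sqrt{n\phi(h)})$ with $\sqrt{n/\phi(h)}\,a(v_n)\to0$. At the bandwidth $n^{-1/(2s+D)}$ this requires $\theta>1+D/s$.

\begin{corollary}\label{co:2}
Suppose that $-\log\phi(h)\asymp h^{-\kappa}$ as $h\to0$, for some $\kappa>0$. Let $b\le a$.

(a) If $\chi=1$, then $\mathcal L_n(a,b)\asymp(\log n)^{-s/\kappa}+u_n^{1/(2p')}$. This is of order $(\log n)^{-s/\kappa}$ if and only if $a(l)=O((\log l)^{-2p's/\kappa})$.

(b) If $\chi<1$, then $\mathcal L_n(a,b)\asymp\{\log(1/u_n)\}^{-s/\kappa}$.
\end{corollary}

Brownian motion with the $L^2[0,1]$ distance and $x_0=0$ has $\kappa=2$ \citep{li01}. Take $s=1$, $p=3$ and $a(l)\asymp(\log l)^{-\theta}$. The optimal length is
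\[(\log n)^{-\min\{1/2,\,\theta/3\}}\quad\mbox{if }\chi=1,\qquad(\log\log n)^{-1/2}\quad\mbox{if }\chi<1.\]
So logarithmic mixing can be tolerated at no cost in order, but only if the exponent in the pair condition is not weakened at all. In this example the bandwidths of \cite{lian09} satisfy $n\phi(h)=O(\log n)$. His condition (c7) then needs $a(v_n)=o(n^{-1/2})$ for some $v_n=o(\sqrt{\log n})$, which no geometric rate satisfies.

\subsection{A scalar covariate}
In low dimension the visible term matters. Let $\Pi$ be uniform on $[-1,1]$, and take $x_0=0$, $s=1$, $p=3$, $\chi=1$ and $a(l)=l^{-\theta}$. For $h\le 1$ of order at least $u_n^{2/5}$ we have $H_n(h)=(u_n/h)^{2/3}$. For $b=0$, $V_n(h)\le(nh)^{-1/2}$. For $b=a$, integration of $b^{-1}(t)^3\asymp t^{-3/\theta}$ gives
\[V_n(h)\asymp\begin{cases}H_n(h),&\theta<3,\\ n^{-1/2}h^{-2/3}(\log n)^{1/6},&\theta=3,\\ n^{-1/2}h^{-1/3-1/\theta},&\theta>3.\end{cases}\]
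Solving $h\asymp F_n(h)$ yields Table \ref{tab:1}.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
&Independent data, $\mathcal L_n(a,0)$&Worst case, $\mathcal L_n(a,a)$\\
\hline
$0<\theta<3$&$n^{-2\theta/(5+5\theta)}$&$n^{-2\theta/(5+5\theta)}$\\
$\theta=3$&$n^{-3/10}$&$n^{-3/10}(\log n)^{1/10}$\\
$3<\theta<5$&$n^{-2\theta/(5+5\theta)}$&$n^{-3\theta/(6+8\theta)}$\\
$5\le\theta<6$&$n^{-1/3}$&$n^{-3\theta/(6+8\theta)}$\\
$\theta\ge6$&$n^{-1/3}$&$n^{-1/3}$
\end{tabular}
\caption{\label{tab:1}Optimal orders of length for intervals that are honest under the mixing rate $l^{-\theta}$ in the scalar example.}
\end{table}

With $h=n^{-1/3}/\log n$, the mixing and undersmoothing conditions of \cite{lian09} hold for every $\theta>2$. Under $P_0$, his uncorrected interval with the uniform kernel is a binomial likelihood ratio interval, of length $O_p((nh)^{-1/2})$. For $2<\theta<5$ this is shorter than Theorem \ref{th:1}(a) permits. His limit theorem is stated for a fixed process, and in this range it cannot hold uniformly over $\cP(a)$.

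\section{Conclusions}
Over the class (A1)--(A5), dependence affects the length of an honest interval in two ways. Visible episodes can be measured from block sums, and an interval need pay for them only when they are present. Hidden episodes have to be allowed for in every sample. For the functional covariates of Corollary \ref{co:1}, only the hidden ones affect the order of the length.

Our results concern orders of magnitude, and the constants have not been optimized. The interval uses the parameters of the class, including $\phi$ and $a$. Theorem \ref{th:1}(a) shows that the choice of $a$ has a cost that the data cannot remove. We have not studied the replacement of $\phi$ by an estimate.

\section*{Appendix: Proofs}
Fix $0<s\le1$, $2<p\le\infty$, $0\le\chi\le1$ and $C_0\ge4$. A strictly stationary process belongs to $\cP(a)$ if it satisfies the following conditions.
\begin{itemize}
\item[(A1)] $\phi(h)/2\le P(X_1\in B(x_0,h))\le2\phi(h)$ for all $h>0$.
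\item[(A2)] $|r(x)-r(x')|\le C_0d(x,x')^s$ for all $x,x'$.
\item[(A3)] $E(|\epsilon_1|^p\,|X_1)\le C_0^p$. For $p=\infty$ this means $|\epsilon_1|\le C_0$.
\item[(A4)] $P(X_i\in B(x_0,h),X_j\in B(x_0,h))\le C_0\Psi(h)$ for all $i\ne j$ and $h>0$.
\item[(A5)] For $l\ge1$, $|P(E_1\cap E_2)-P(E_1)P(E_2)|\le a(l)$ whenever $E_1$ is determined by the observations at times $i\le0$ and $E_2$ by those at times $i\ge l$.
\end{itemize}
Conditions (A2)--(A4) are versions, with fixed constants, of the smoothness, moment and pair conditions in (c2), (c3) and (c5) of \cite{lian09}. Condition (A5) replaces his (c6) and (c7). No regularity of $\phi$ and no compactness of the support is needed.

We use three published results. In the first two, $\alpha$ is the strong mixing coefficient between real random variables $\xi$ and $\xi'$.
\begin{itemize}
\item \cite{ibragimov62}: $|Cov(\xi,\xi')|\le4\alpha\|\xi\|_\infty\|\xi'\|_\infty$.
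\item \cite{rio93}: if $\xi$ and $\xi'$ have the same square integrable law and $Q(t)=\inf\{x\ge0:P(|\xi|>x)\le t\}$, then $|Cov(\xi,\xi')|\le4\int_0^\alpha Q^2$.
\item \cite{mcleish74}: suppose that a martingale difference array is bounded by constants tending to zero, and its row sums of squares tend to one in probability. Then its row sums converge in distribution to $N(0,1)$.
\end{itemize}
We write $\ell=\ell_n$ and $u=u_n$. When $h$ is fixed, we write $B,\phi,\Psi,H,V$ for the corresponding quantities and put $k=n\phi$. Note that $\ell\phi=uk$.\\

\noindent\textit{Proof of Theorem \ref{th:1}.}
Let $\eta=(1-3\gamma)/4$. Suppose that $P,P'\in\cP(a)$ have regression functions $r,r'$, and that the laws of their samples are within total variation distance $\eta$. Under $P$, an honest set contains both $r(x_0)$ and $r'(x_0)$ with probability at least $1-2\gamma-\eta>\gamma$. Hence, as in \cite{low97},
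\begin{equation}\label{eq:two}
\len(I,P)\ge|r(x_0)-r'(x_0)|.
\end{equation}

Fix $h\le1$ and let $f(x)=(1-d(x,x_0)^s/h^s)_+$. This function vanishes off $B$ and has H\"older constant at most $h^{-s}$. We build processes from finitely many types of episodes. Type $j$ has an integer length $L_j\ge1$ and parameters $v_j>0$, $\pi_j\in(0,1]$, $M_j>0$ and $\tau_j\in[0,1]$. All of the following random choices are independent.

For each $j$ and $t\in\mathbb Z$, an episode covering the times $t,\ldots,t+L_j-1$ is present with probability $v_j/L_j$. It carries a sign $e_{jt}=\pm1$ with mean $\tau_j$. A present episode \emph{owns} time $i$ if it is the only present episode covering $i$. A time owned by the episode $(j,t)$ is \emph{planted} with probability $\pi_j$, and in that case
\[X_i\sim\Pi(\cdot|B),\qquad Y_i=e_{jt}M_jf(X_i).\]
At all other times, $X_i\sim\Pi$ and $Y_i$ is a fair sign. The process is strictly stationary.

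\begin{lemma}\label{lem:1}
Let $b$ be a rate and put $\delta=\phi^{-1}\sum_jv_j\pi_j\tau_jM_j$. Suppose that
\[\sum_jv_j\le\frac14,\qquad\sum_{j:L_j>l}v_j\le b(l)\ \ (l\ge1),\qquad\delta\le h^s,\]
\[\sum_jv_j\pi_j\le\phi,\qquad\sum_jv_j\pi_j^2\le\Psi,\qquad\sum_jv_j\pi_jM_j^p\le\phi,\]
where for $p=\infty$ the last condition is replaced by $M_j\le1$. Then the process belongs to $\cP(b)$, and $3\delta/8\le r(x_0)\le\delta$.
\end{lemma}
\textit{Proof of Lemma \ref{lem:1}.}
Let $\bar v_j$ be the probability that a given time is planted by type $j$, and let $\bar v=\sum_j\bar v_j$. A union bound over competing episodes gives $\frac34v_j\pi_j\le\bar v_j\le v_j\pi_j$. The density of $X_i$ with respect to $\Pi$ is $1-\bar v\in[3/4,1]$ off $B$, and $\varrho=1-\bar v+\bar v/\phi\in[1,2]$ on $B$. This proves (A1). Moreover,
\[r(x)=\frac{f(x)}{\varrho\phi}\sum_j\bar v_j\tau_jM_j,\]
which gives the bounds on $r(x_0)$ and, since $\delta\le h^s$, condition (A2). We have $E(|Y_i|^p|X_i)\le2$, or $|Y_i|\le1$ if $p=\infty$. As $|r|\le1$, (A3) follows.

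For (A4), take any $h'>0$ and write $\phi'=\phi(h')$. Given which episodes are present, the $X_i$ are independent. The conditional probability that $X_i\in B(x_0,h')$ is at most $\phi'+\pi_j\min(1,\phi'/\phi)$ if $i$ is owned by type $j$, and is $\phi'$ if $i$ is not owned. By the Cauchy--Schwarz inequality and stationarity, the pair probability is at most the second moment of this conditional probability. That moment is at most
\[2\phi'^2+2\Psi\min(1,\phi'/\phi)^2\le4\phi'^{\,1+\chi}.\]

For (A5), recompute the observations at times $i\ge l$ after deleting all episodes that start at $t\le0$. The recomputed observations are independent of those at times $i\le0$. They differ from the original ones only if a deleted episode covers time $l$, which has probability at most $\sum_{j:L_j>l}v_j\le b(l)$. If $\tilde E_2$ is the event $E_2$ for the recomputed observations, then
\[|Cov(1_{E_1},1_{E_2})|=|E\{(1_{E_1}-P(E_1))(1_{E_2}-1_{\tilde E_2})\}|\le b(l).\]
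This proves the lemma.\\

We now treat the three terms of $F_n(h)$ in turn.

Step 1 (sampling error). Let $P'$ be i.i.d.\ with $X_i\sim\Pi$ and $Y_i=\pm1$, where the conditional mean is $\delta f(X_i)$ and $\delta=\min(h^s,\eta k^{-1/2})$. Then $P'\in\cP(a)$. A sign with mean $x$ has Kullback--Leibler divergence at most $x^2$ from a fair sign. So the divergence of the sample from $P_0$ is at most $k\delta^2\le\eta^2$. Pinsker's inequality and (\ref{eq:two}) give $\len(I,P_0)\ge\delta$.

Step 2 (hidden episodes). Let $\vartheta=\min\{1,u/\phi,\sqrt{u\Psi}/\phi\}$. Use one type, with
\[L=\ell,\quad v=\eta u/2,\quad\pi=\vartheta\phi/u,\quad M=\vartheta^{-1/p},\quad\tau=\min\{1,h^s/\vartheta^{1-1/p}\}.\]
For $1\le l<\ell$, the minimality of $\ell$ gives $a(l)\ge a(\ell-1)>(\ell-1)/n\ge u/2\ge v$. Also $\pi\le1$, $v\pi\le\vartheta\phi$, $v\pi^2\le\Psi$, and $\delta=(\eta/2)\min(h^s,H)$. Thus Lemma \ref{lem:1} applies with the rate $a$.

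Some episode meets $\{1,\ldots,n\}$ with probability at most $(n+\ell-1)v/\ell\le\eta$. Given that none does, the sample has the same law as under $P_0$. By (\ref{eq:two}), $\len(I,P_0)\ge(3\eta/16)\min(h^s,H)$. Together with Step 1 this proves (a).

Step 3 (visible episodes). We may assume $\Psi>u$, since otherwise $V=0$. Use one type for each $j\ge0$ such that $t_j=2^ju<\Psi$, with
\[L_j=b^{-1}(t_j)\le\ell,\qquad v_j=t_j/8,\qquad\pi_j=1.\]
Then $\sum_jv_j\le\Psi/4\le\phi/4$. If $j$ is the largest index with $L_j>l$, then $b(l)>t_j\ge\sum_{i\le j}v_i$. This verifies the mixing hypothesis of Lemma \ref{lem:1} for the rate $b$. Put
\[\Gamma=\sum_jv_jL_j^{1/q}\ge\frac18\int_u^\Psi b^{-1}(t)^{1/q}dt,\qquad M_j=(\phi L_j^{1/q}/\Gamma)^{1/p}.\]
The moment hypothesis then holds with equality. Since $1+2/(pq)=1/q$,
\[\Omega:=\sum_jv_jL_jM_j^2=\phi^{2/p}\Gamma^q,\qquad V^*:=\phi^{-1}\sqrt{\Omega/n}\ge V/3.\]
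Choose $\tau=\min(\eta,h^s/V^*)$ and $\tau_j=\tau L_jM_j/\sqrt{n\Omega}$. Then
\[\sum_j\frac{nv_j}{L_j}\tau_j^2=\tau^2,\qquad\delta=\tau V^*=\min(\eta V^*,h^s).\]
As $nv_j/L_j\ge1/8$, the first identity gives $\tau_j^2\le8\eta^2<1$. Lemma \ref{lem:1} therefore gives a process $P'\in\cP(b)$. Setting all $\tau_j$ to zero gives a process $P\in\cP(b)$ with $r=0$.

Under $P$ and $P'$, the sample is generated in the same way from the present episodes meeting $\{1,\ldots,n\}$ and their signs. Only the laws of the signs differ. Hence the Kullback--Leibler divergence of the sample under $P'$ from that under $P$ is at most
\[\sum_j(n+L_j-1)\frac{v_j}{L_j}\tau_j^2\le2\eta^2.\]
By Pinsker's inequality and (\ref{eq:two}), $\len(I,P)\ge\frac38\min(\eta V/3,h^s)$. Since $P_0\in\cP(b)$, this and part (a) prove the first claim of (b), after decreasing $c_1$. For the second claim, take $h^s=\min\{1,R_n(a,b)\}/2$. The definition of $R_n$ then forces $F_n(h)\ge h^s$.\\

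\noindent\textit{Proof of Theorem \ref{th:2}.}
Let $h\le1$, $k\ge1$ and $P\in\cP(a)$. In this proof $C$ denotes constants depending only on $C_0$ and $p$. Note that $1/3\le mu\le1$.

Let $g_i$ be either $K_i(Y_i-\mu_0)$ or $K_i$. In both cases $g_i$ vanishes when $K_i=0$, and (A1)--(A3) give
\[\|g_i\|_p\le C\phi^{1/p},\qquad E|g_i|+Eg_i^2\le C\phi.\]
Put $G_j=\sum_{i\in\mathcal B_j}g_i$, $S=\sum_{j\le m}G_j$ and $W=(\sum_{j\le m}G_j^2)^{1/2}$.

\begin{lemma}\label{lem:2}
There is $C_1$, depending only on $C_0$ and $p$, for which the following holds. Let $y=C_1\Delta$, $U_j=G_j1\{|G_j|\le y\}$ and $\Sigma^2=mEU_1^2$. Then
\[E\max_j|G_j|\le2y,\quad E|W-\Sigma|\le6y,\quad E|S-ES|\le\Sigma+6y,\quad\Sigma^2\le Ck\Delta.\]
If $g_i=K_i(Y_i-\mu_0)$, then $S/\Sigma\to N(0,1)$ in distribution along any sequence of models, sample sizes and bandwidths, with $C_0$ and $p$ fixed, for which $\Sigma/\Delta\to\infty$.
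\end{lemma}
\textit{Proof of Lemma \ref{lem:2}.}
We first bound the contribution of rare blocks. Let $N=\sum_{i\in\mathcal B_1}K_i$, and let $\xi\in[0,1]$ be any random variable with $E\xi\le u$. Clearly $EN\xi\le\ell u$. The inequality $N\le1+\sqrt{N(N-1)}$, together with Cauchy--Schwarz and (A4), also gives $EN\xi\le u+\ell\sqrt{C_0u\Psi}$. Thus
\[EN\xi\le u+\sqrt{C_0}\,ukH^{p'}.\]
By H\"older's inequality, applied jointly to the sum and the expectation,
\[E|G_1|\xi\le C(\ell\phi)^{1/p}(EN\xi)^{1/p'}\le Cu(k^{1/p}+kH)\le C_1u\Delta=uy.\]
This defines $C_1$. If $P(|G_1|>y)$ exceeded $u$, the choice $\xi=u1\{|G_1|>y\}/P(|G_1|>y)$ would contradict the bound. We may therefore take $\xi=1\{|G_1|>y\}$, which yields
\begin{equation}\label{eq:trunc}
E|G_1-U_1|\le uy,\qquad E\sum_j|G_j-U_j|\le y.
\end{equation}

Let $\mathcal F_j$ be generated by the first $j$ blocks, with $\mathcal F_0$ trivial. Let $Z_j$ be a fixed function of block $j$ with $|Z_j|\le z$. Different blocks are more than $\ell$ apart, and $a(\ell)\le u$. Ibragimov's inequality, applied to $Z_j$ and the sign of $E(Z_j|\mathcal F_{j-1})-EZ_j$, gives
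\begin{equation}\label{eq:cond}
E|E(Z_j|\mathcal F_{j-1})-EZ_j|\le4uz.
\end{equation}
The differences $Z_j-E(Z_j|\mathcal F_{j-1})$ are orthogonal, so $E|\sum_j(Z_j-EZ_j)|\le(mEZ_1^2)^{1/2}+4z$. Taking $Z_j=U_j$ and $Z_j=U_j^2$ gives
\[E\Big|\sum_j(U_j-EU_j)\Big|\le\Sigma+4y,\qquad E\Big|\sum_jU_j^2-\Sigma^2\Big|\le y\Sigma+4y^2.\]
It follows that $E|(\sum_jU_j^2)^{1/2}-\Sigma|\le5y$. Indeed, for $\Sigma\ge y$ we divide the second bound by $\Sigma$, and for $\Sigma<y$ the expectation is at most $2\Sigma$. The first three assertions now follow from (\ref{eq:trunc}) and the triangle inequality. The fourth follows from $\Sigma^2\le ymE|G_1|\le ynE|g_1|$.

Finally, suppose that $Eg_i=0$, and let $D_j=U_j-E(U_j|\mathcal F_{j-1})$. These are martingale differences bounded by $2y$. By (\ref{eq:trunc}), $|EU_j|\le uy$, so (\ref{eq:trunc}) and (\ref{eq:cond}) give $E\sum_j|G_j-D_j|\le6y$. If $\Sigma/y\to\infty$, then $\sum_jD_j^2/\Sigma^2\to1$ and $(S-\sum_jD_j)/\Sigma\to0$ in probability. McLeish's theorem completes the proof of the lemma.\\

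From now on $S$, $W$ and $\Sigma$ refer to $g_i=K_i(Y_i-\mu_0)$, so that $G_j=T_j(\mu_0)$ and $ES=0$. For $g_i=K_i$ we write $S_K$ and $W_K$.

The pseudo-observations put zero in the interior of the convex hull of the $T_j(\mu)$. Lagrange duality therefore gives
\begin{equation}\label{eq:dual}
lr_n(\mu)=2\max_\lambda\sum_{j=1}^{m+2}\log(1+\lambda T_j(\mu)),
\end{equation}
where the maximum is over those $\lambda$ for which all arguments are positive. In particular $|\lambda|<1/(A\Delta)$. Let $e=\max_{j\le m}|G_j|/(A\Delta)$. For $-1<x\le e$ we have $\log(1+x)\le x-x^2/\{2(1+e)\}$. The two pseudo-observations contribute $\log(1-\lambda^2A^2\Delta^2)\le-\lambda^2A^2\Delta^2$. Maximizing the resulting quadratic in $\lambda$ gives
\[lr_n(\mu_0)\le(1+e)\frac{S^2}{W^2+2A^2\Delta^2}.\]

If the theorem were false, there would be a sequence of counterexamples with $A\to\infty$. Along it, $e\to0$ in probability by Lemma \ref{lem:2}. Pass to a subsequence on which $\Sigma/\Delta$ is bounded or tends to infinity. In the first case $S=O_p(\Delta)$, so $lr_n(\mu_0)\to0$ in probability. In the second case $S^2/W^2\to\chi_1^2$ in distribution. Either way $\limsup P(lr_n(\mu_0)>c)\le P(\chi_1^2>c)$, a contradiction.\\

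\noindent\textit{Proof of Theorem \ref{th:3}.}
We begin by relating $\Sigma$ to the actual mixing rate.

\begin{lemma}\label{lem:3}
Let $b\le a$.

(a) If $h\le h'$, then $F_n(h')\le2F_n(h)$.

(b) If $P\in\cP(b)$, $h\le1$ and $k\ge1$, then $\Sigma\le C_2kF_n(h)$, where $C_2$ depends only on $C_0$ and $p$.
\end{lemma}
\textit{Proof of Lemma \ref{lem:3}.}
Let $\Lambda(t)=\ell$ for $t<u$ and $\Lambda(t)=b^{-1}(t)$ for $t\ge u$. This function is nonincreasing. Put $\tilde V=(H^{2/q}+V^{2/q})^{q/2}$, so that $\tilde V\le H+V\le2\tilde V$. If $\Psi\le u$, then $\tilde V=H$. If $\Psi\ge u$, then
\begin{equation}\label{eq:tilde}
\tilde V^2=\frac1{n\phi^{1+q}}\left(\int_0^\Psi\Lambda^{1/q}\right)^q=\frac1{n\phi^{1-\chi q}}\left(\frac1\Psi\int_0^\Psi\Lambda^{1/q}\right)^q.
\end{equation}
Both expressions for $\tilde V$ are nonincreasing in $\phi$, and they agree at $\Psi=u$. This proves (a).

For (b), suppose first that $\Psi>u$. Let $Q$ be the quantile function of $|g_1|$ used in Rio's inequality. The product $g_0g_l$ vanishes outside an event of probability at most $C_0\Psi$. Cauchy--Schwarz on that event gives $E|g_0g_l|\le\int_0^{C_0\Psi}Q^2\le C_0\int_0^\Psi Q^2$. Combining this with Rio's inequality,
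\[|Cov(g_0,g_l)|\le C_0\int_0^{\min\{\Psi,b(l)\}}Q^2.\]
At most $\Lambda(t)$ of the lags $1\le l<\ell$ satisfy $b(l)>t$. Hence, by H\"older's inequality and (\ref{eq:tilde}),
\[\Sigma^2\le mEG_1^2\le Ck+Cn\int_0^\Psi\Lambda Q^2\le Ck+Cn\phi^{2/p}\left(\int_0^\Psi\Lambda^{1/q}\right)^q=Ck+Ck^2\tilde V^2.\]

Now suppose that $\Psi\le u$, so that $n\ell\Psi=k^2H^{2p'}$. Let $M=H^{-1/(p-1)}$, or $M=3C_0$ if $p=\infty$. Write $G_1=G'+G''$, where $G'$ collects the terms with $|g_i|\le M$. By (A4) and the moment bound,
\[mEG'^2\le Ck+C_0n\ell\Psi M^2\le C(k+k^2H^2),\qquad mE|G''|\le CkH.\]
The second bound uses $E|g_1|1\{|g_1|>M\}\le C\phi M^{1-p}$, and $G''=0$ if $p=\infty$. Since $U_1^2\le2G'^2+2y|G''|$, we obtain $\Sigma^2\le C\Delta^2$. This proves the lemma.\\

In the rest of the proof $C$ may also depend on $c$, but not on $A$. If $\mathcal G$ is empty, part (a) is trivial. Otherwise, since $k^{-1/2}+H$ is nonincreasing in $h$, the grid consists of points $h_0<h_1<\cdots$, ending at one, with $h_\nu^s=2^\nu h_0^s$. At $h=h_\nu$ we have $k\ge1$ and
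\[\frac\Delta k\le\omega_\nu:=\frac\Delta{kh^s}\le\frac{2^{-\nu}}A.\]
Lemma \ref{lem:2} and (A1) give, at every grid point,
\begin{equation}\label{eq:count}
E|S|+EW_K+E|S_K-ES_K|\le C\sqrt{k\Delta},\qquad ES_K\ge k/6.
\end{equation}

Step 1. Define $h^*$ in the same way as $\hat h$, with $\Sigma$ in place of $\hat W$. We show that
\begin{equation}\label{eq:oracle}
P(\hat h\ne h^*)\le CA^{-1/3}.
\end{equation}
Fix $h=h_\nu$ and $\omega=\omega_\nu$. By Markov's inequality, (\ref{eq:count}) and Lemma \ref{lem:2}, outside an event of probability $C\omega^{1/3}$ we have
\[S_K\ge k/12,\qquad\max(|S|,W_K)\le\omega^{-1/3}\sqrt{k\Delta},\qquad|W-\Sigma|\le\omega^{-2/3}\Delta.\]
In that case $\hat\mu-\mu_0=S/S_K$ and $|\hat W-W|\le|S|W_K/S_K$. Therefore
\[|\hat W-\Sigma|\le13\omega^{-2/3}\Delta=13\omega^{1/3}kh^s.\]
Since $\zeta$ is uniform, the inequalities $\hat W\le\zeta kh^s$ and $\Sigma\le\zeta kh^s$ disagree with probability at most $C\omega_\nu^{1/3}$. Summing over $\nu$ proves (\ref{eq:oracle}).

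Step 2. Given $\zeta$, the bandwidth $h^*$ is not random. Apply Theorem \ref{th:2} at $h^*$ with $\eta=\{\gamma-P(\chi_1^2>c)\}/2$. For $A$ large enough,
\[P(r(x_0)\notin\hat I)\le P(\chi_1^2>c)+\eta+CA^{-1/3}\le\gamma.\]
This proves (a).

Step 3. We bound $h^*$ for $P\in\cP(b)$. Write $R=R_n(a,b)$, and put $A'=4\max(A,C_2)$ and $c_2=1/A'$. Choose $h\le1$ with $h^s+F_n(h)\le2R$. As $R\le c_2$, there is $h'\le1$ such that $h'^s$ is a power of $1/2$ in $[A'R,2A'R)$. Then $h'\ge h$, and $F_n(h')\le4R$ by Lemma \ref{lem:3}(a). Thus $h'\in\mathcal G$, so the grid is not empty. Lemma \ref{lem:3}(b) gives $\Sigma\le n\phi(h')h'^s$ at $h'$. Consequently $h^*\le h'$, and $\Sigma\le2kh^s$ at $h=h^*$.

Step 4. Condition on $\zeta$ and work at $h=h^*$. For a given $\mu$, let $\tilde W^2=\sum_{j\le m+2}T_j(\mu)^2$. Take $\lambda=\pm1/(2\tilde W)$ in (\ref{eq:dual}), and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives
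\[lr_n(\mu)\ge\Big|\sum_{j\le m}T_j(\mu)\Big|\Big/\tilde W-\frac12.\]
With $t=\mu-\mu_0$, the sum equals $S-tS_K$, and $\tilde W\le W+|t|W_K+2A\Delta$. Hence $lr_n(\mu)\le c$ implies
\[|t|\{S_K-(c+1)W_K\}\le|S|+(c+1)(W+2A\Delta).\]
By (\ref{eq:count}), the factor in braces is at least $k/12$, except with probability $CA^{-1/2}$. The right side has expectation at most $Ckh^s$, by Lemma \ref{lem:2} and the bounds $\Sigma\le2kh^s$ and $A\Delta\le kh^s$. Markov's inequality now gives $\mathrm{diam}\,I(h^*)\le(C/\gamma)(h^*)^s$, except with probability $\gamma/2+CA^{-1/2}$. Fix $A$ large enough for Step 2 and such that the terms $CA^{-1/2}$ here and $CA^{-1/3}$ in (\ref{eq:oracle}) sum to at most $\gamma/2$. Since $(h^*)^s\le2A'R$, part (b) follows.\\

\noindent\textit{Proof of Corollary \ref{co:1}.}
Put $\delta_n=u^{1/(2p')}$. For $\chi=1$ we always have $H\le\delta_n$. If $V>0$, then $\phi>\sqrt u$, and $b^{-1}\le\ell$ on the range of integration gives $V^2\le u\phi^{-2/p}\le\delta_n^2$. Thus $\rho_n\le R_n(a,b)\le\rho_n+2\delta_n$.

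For the remaining lower bound, take any $h\le1$. If $\phi(h)\le\sqrt u$, then $H=\delta_n$. Otherwise $\phi(h)=O(h^{sp'})$ shows that $h^s$ is at least a constant times $\delta_n$.\\

\noindent\textit{Proof of Corollary \ref{co:2}.}
We have $\rho_n\asymp(\log n)^{-s/\kappa}$. Indeed, $\phi(h)\ge n^{-1/2}$ when $h$ is a large multiple of $(\log n)^{-1/\kappa}$, and $\phi(h)\le1/n$ when $h$ is below a small multiple. Corollary \ref{co:1} now gives the first claim of (a).

For the second claim we show that, for $\theta>0$, $u_n=O((\log n)^{-\theta})$ is equivalent to $a(l)=O((\log l)^{-\theta})$. One direction follows from $a(n)\le u_n$. For the other, $l=\lceil Cn(\log n)^{-\theta}\rceil$ satisfies $na(l)\le l$ when $C$ and $n$ are large.

For (b), the inequality $H<1$ forces $\phi(h)>u^{1/(1-\chi)}$. Then $h$ is at least a constant times $\{\log(1/u)\}^{-1/\kappa}$, which gives the lower bound. If $h$ is a large multiple of the same quantity, then $\phi(h)\ge\sqrt u$, and (\ref{eq:crude}) gives $F_n(h)\le3u^{1/4}$. This gives the upper bound.

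\begin{thebibliography}{99}
\bibitem[Bahadur and Savage(1956)]{bahadur56} Bahadur, R.R., Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist. 27, 1115--1122.
\bibitem[Chen et al.(2008)]{chen08} Chen, J., Variyath, A.M., Abraham, B., 2008. Adjusted empirical likelihood and its properties. J. Comput. Graph. Statist. 17, 426--443.
\bibitem[Deb and Mukherjee(2024)]{deb24} Deb, N., Mukherjee, D., 2024. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.
\bibitem[Donoho(1994)]{donoho94} Donoho, D.L., 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238--270.
\bibitem[Doukhan et al.(1994)]{doukhan94} Doukhan, P., Massart, P., Rio, E., 1994. The functional central limit theorem for strongly mixing processes. Ann. Inst. H. Poincar\'e Probab. Statist. 30, 63--82.
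\bibitem[Emerson and Owen(2009)]{emerson09} Emerson, S.C., Owen, A.B., 2009. Calibration of the empirical likelihood method for a vector mean. Electron. J. Stat. 3, 1161--1192.
\bibitem[Ferraty and Vieu(2006)]{ferraty06} Ferraty, F., Vieu, P., 2006. Nonparametric Functional Data Analysis: Theory and Practice. Springer, New York.
\bibitem[Hall and Hart(1990)]{hall90} Hall, P., Hart, J.D., 1990. Nonparametric regression with long-range dependence. Stochastic Process. Appl. 36, 339--351.
\bibitem[Ibragimov(1962)]{ibragimov62} Ibragimov, I.A., 1962. Some limit theorems for stationary processes. Theory Probab. Appl. 7, 349--382.
\bibitem[Johannes and Subba Rao(2011)]{johannes11} Johannes, J., Subba Rao, S., 2011. Nonparametric estimation for dependent data. J. Nonparametr. Stat. 23, 661--681.
\bibitem[Kitamura(1997)]{kitamura97} Kitamura, Y., 1997. Empirical likelihood methods with weakly dependent processes. Ann. Statist. 25, 2084--2102.
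\bibitem[Li and Shao(2001)]{li01} Li, W.V., Shao, Q.-M., 2001. Gaussian processes: inequalities, small ball probabilities and applications. Handbook of Statistics 19, 533--597.
\bibitem[Lian(2009)]{lian09} Lian, H., 2009. Empirical likelihood confidence intervals for nonparametric functional data analysis. arXiv:0904.0843.
\bibitem[Low(1997)]{low97} Low, M.G., 1997. On nonparametric confidence intervals. Ann. Statist. 25, 2547--2554.
\bibitem[Mas(2012)]{mas12} Mas, A., 2012. Lower bound in regression for functional data by representation of small ball probabilities. Electron. J. Stat. 6, 1745--1778.
\bibitem[McLeish(1974)]{mcleish74} McLeish, D.L., 1974. Dependent central limit theorems and invariance principles. Ann. Probab. 2, 620--628.
\bibitem[Rio(1993)]{rio93} Rio, E., 1993. Covariance inequalities for strongly mixing processes. Ann. Inst. H. Poincar\'e Probab. Statist. 29, 587--597.
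\bibitem[Yang(2001)]{yang01} Yang, Y., 2001. Nonparametric regression with dependent errors. Bernoulli 7, 633--655.
\end{thebibliography}

\end{document}
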